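# Rumor Source Detection under Querying with Consistent Liars

Claude

*Autonomous unpublished manuscript*

**Abstract.** The source of a rumor can be traced by asking people who told them. Existing guarantees for this procedure assume that a repeated question receives an independent answer, so that lies can be outvoted. We ask what the question is worth when liars keep to their story. On the $d$-regular tree, let $K_0(\delta)$ be the budget needed for detection probability $1-\delta$ using only the question "Are you the source?". We prove that direction questions multiply this budget by exactly $e^{-D}+o(1)$ as $\delta\to0$, where $D$ is the Kullback–Leibler divergence between the answers a person gives under two different informants. Hence consistent liars, however rare, reduce a superpolynomial speedup to a constant factor. We then determine the optimal budget, up to factors polynomial in $\log(1/\delta)$ and the repetition count, for every symmetric law of repeated answers. Two thresholds follow. With independent answers, a budget polylogarithmic in $1/\delta$ is attainable if and only if a person may be asked $\Omega(\log(1/\delta)/\log\log(1/\delta))$ times. With unlimited repetition, it is attainable if and only if at most a fraction $1/(d-1)$ of the population is consistent.

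## I. Introduction

A snapshot of a rumor on a regular tree does not identify its source: the best estimate is wrong at least half of the time [2]. Choi, Moon, Woo, Son, Shin and Yi [1] therefore proposed to question the infected nodes. In their interactive scheme, a queriee is asked whether she is the source (the *identity question*) and, if not, who told her (the *direction question*). Her answer to the direction question is true with probability $q$. The querier repeats it $r$ times and takes a majority vote.

The vote helps because each answer is drawn afresh. A person who has decided to blame an innocent neighbor, however, will usually blame the same neighbor again. This raises two questions. How much of the budget does the direction question save if people never change their answers? And how much variation in the answers is needed before interactive querying regains its power?

We answer both, with lower bounds that hold for all adaptive algorithms. Write $L=\log(1/\delta)$, where $\delta$ is the permitted error probability. The contributions are as follows.

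- ***Consistent liars.*** The ratio of the optimal budgets with and without direction questions converges to
$$\Big(\frac{\bar q}{q}\Big)^{q-\bar q},\qquad \bar q=\frac{1-q}{d-1}.$$
For every $q<1$ the budget is therefore $\exp(\Theta(\sqrt L))$, whereas a budget polynomial in $L$ suffices with independent answers. For a general law of repeated answers, the limit is $e^{-D}$ (Theorem 1).

- ***A budget formula for every law of answers.*** The logarithm of the optimal budget is given, up to $O(\log L+\log(r+1))$, by a one-dimensional minimization involving Rényi divergences (Theorem 2). The error term is uniform over all laws. It covers correlated answers and hidden heterogeneous truth probabilities; the latter were left as future work in [1].

- ***Two thresholds.*** With independent answers, a budget polynomial in $L$ is attainable exactly when $r=\Omega(L/\log L)$ (Corollary 1). If a fraction $\rho$ of the nodes is consistent and the others answer independently, it is attainable exactly when $\rho\le1/(d-1)$ (Corollary 2).

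***Related work.*** Rumor centrality is due to Shah and Zaman [2]. The querying model of [1] was developed in [3], [4], which give necessary and sufficient budgets within restricted classes of algorithms. All three papers assume independent answers.

Querying with truthful identity questions alone amounts to constructing a confidence set for the source [5]–[7]. The best bound we know is that of Addario-Berry, Fontaine, Khanfir, Langevin and Têtu [8], which gives $K_0=\exp(\Theta(\sqrt L))$. An unspecified constant in the exponent hides the effect studied here, so our proof also computes $K_0$ up to a factor $1+o(1)$. Root finding with noise in the observed graph is treated in [9].

The closest noise model is the permanently noisy advice of Boczkowski, Feige, Korman and Rodeh [10]. Their target is placed adversarially. They find a threshold for the expected search cost at noise of order $1/\sqrt d$, and show that the number of moves needed for error probability $\delta$ is polynomial in $1/\delta$. In our problem the snapshot supplies a prior that decays rapidly with depth, and the results come from the interaction between this prior and the answers.

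The mechanism behind our lower bounds is that a run of errors on the true path forces the exploration of many false paths. This mechanism, and its link with Rényi quantities, is classical in sequential decoding [11], [12]. We also use the likelihood ratio test of Stein's lemma, and we condition on a distinguished path as in [13].

## II. Model and Preliminaries

### A. Model

***Rumor diffusion.*** Fix $d\ge3$ and put $b=d-1$, $\gamma=d-2$. A rumor starts at a node $v_1$ of the infinite $d$-regular tree and crosses each edge after an independent exponential time of rate one. The querier sees the tree $G_N$ of the first $N$ infected nodes, up to isomorphism. The *informant* of a node other than $v_1$ is its neighbor in the direction of $v_1$.

***Querying.*** Every question costs one unit. As in the interactive model of [1], identity questions are answered truthfully, and a direction question may be put only to a node that has denied being the source. The querier chooses questions adaptively, may randomize, and finally outputs one node.

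***Testimony.*** Each node $u\ne v_1$ holds a *testimony* $Y_u=(Y_{u,1},Y_{u,2},\dots)$, a sequence of neighbors of $u$. She answers her $i$-th direction question with $Y_{u,i}$. Given the diffusion, testimonies are independent, and $Y_u$ has law $P_j$ when the informant is the $j$-th neighbor. We assume only *symmetry*: permuting the neighbors permutes the laws $P_1,\dots,P_d$ accordingly.

In the following examples, $1/d<q<1$. Each single answer names the informant with probability $q$ and each other neighbor with probability $\bar q=(1-q)/b$.

- *Independent answers:* the entries of $Y_u$ are independent. This is the model of [1].
- *Consistent answers:* all entries of $Y_u$ are equal.
- *Mixed population:* each node is consistent with probability $\rho$ and otherwise answers independently. Its type is hidden.

Let $P_j^r$ be the law of the first $r$ answers, and define
$$D_r=D(P_1^r\,\|\,P_2^r),\qquad \psi_r(\theta)=-\log\sum_{y}P_1^r(y)^{1-\theta}P_2^r(y)^{\theta}\quad(0<\theta<1).$$
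Thus $\psi_r(\theta)/\theta$ is the Rényi divergence of order $1-\theta$. We set $D_0=\psi_0=0$ and $D_\infty=D(P_1\|P_2)=\sup_rD_r$. In all three examples,
$$D_1=(q-\bar q)\log(q/\bar q).$$

***Goal.*** For $r\in\{0,1,\dots,\infty\}$, consider algorithms that ask at most $K$ questions in total and at most $r$ direction questions of any one node. Let $K_r(\delta)$ be the least $K$ for which such algorithms achieve $\limsup_{N\to\infty}\mathbb P[\hat v\ne v_1]\le\delta$. We study $K_r(\delta)$ as $\delta\to0$.

### B. Preliminaries: The Snapshot Seen from the Rumor Center

Fix a $d$-regular tree with root $o$. We present the snapshot through a uniformly random isomorphism that sends the rumor center to $o$. The words parent, child, ancestor ($\prec$) and depth ($|v|$) refer to this rooted tree.

Let $x_u^N$ be the fraction of infected nodes in the subtree of $u$. Let $A_N$ be the event that $x_u^N<1/2$ for every child $u$ of $o$. By [2], the likelihood of a source $v$ is proportional to its rumor centrality $R(v,G_N)$, the event $A_N$ says that $o$ is the unique rumor center, and
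$$w_N(v):=\frac{R(v,G_N)}{R(o,G_N)}=\prod_{o\prec u\preceq v}\frac{x_u^N}{1-x_u^N}.$$

Let $Q$ be the law of a diffusion started at $o$. We use the following Pólya urn fact [8, Prop. 3.1]. Under $Q$, almost surely $x_u^N\to x_u>0$ for every $u$. The *splits* $(x_z/x_u)_{z\text{ child of }u}$ are independent Dirichlet vectors with all parameters equal to $1/\gamma$.

We call $x_u$ the *mass* of $u$, and write $A$ and $w$ for the limits of $A_N$ and $w_N$. If $z$ is a child of $u\ne o$, then $x_z/x_u$ is $\mathrm{Beta}(1/\gamma,1)$. Hence $-\log(x_z/x_u)$ is exponential with mean $\gamma$.

**Lemma 1.** *For every tree $g$ satisfying $A_N$,*
$$\mathbb P[\text{snapshot}=g,\ v_1=v]=w_N(v)\,Q[G_N=g].\tag{1}$$
*The formula*
$$\mathbb P[v_1=v,\ dx]=\mathbf 1_A\,w(v)\,Q(dx)\tag{2}$$
*defines a probability law. For Algorithms 1 and 2 below, the upper limit of the error probability as $N\to\infty$ is at most the error probability under (2).*

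The lemmas are proved in the Appendix.

Extend $Q$ by giving the nodes independent testimonies, generated as if the informant of each $u\ne o$ were its parent and the informant of $o$ were its first child. Call these the *reference laws*. We give the source an unused testimony with her reference law. Then, if $v_1=v$, only strict ancestors of $v$ can have testimonies with a different law.

For a child $z$ of $u$, let $\lambda_z$ be the likelihood ratio of the first $r$ answers of $u$, comparing "$z$ is the informant" with the reference law. For $r=\infty$, use the density of the absolutely continuous part. We use the conventions $0/0=1$ and $0\cdot\infty=0$, and put
$$\Lambda(v)=\prod_{o\prec z\preceq v}\lambda_z .$$
For finite $r$ and $u\neq o$, we have $E_Q\lambda_z^\theta=e^{-\psi_r(\theta)}$. When $z$ really is the informant of $u$, we have $\mathbb E[1/\lambda_z]\le1$.

Finally, put $m(y)=b/(1+\gamma y)$ and
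$$J(s)=\int_0^\infty(\log m(y)-s)_+\,dy=\frac{h-1-\log h}{\gamma},\qquad h=\max\{1,be^{-s}\}.$$
The function $J$ is nonincreasing and vanishes for $s\ge\log b$. It is $1$-Lipschitz on $[0,\infty)$ and Lipschitz on $[-\log4,\infty)$. We write
$$\kappa=J(0)=1-\frac{\log(d-1)}{d-2}.$$

## III. Detection with a Fixed Amount of Testimony

### A. Algorithm based on Rumor Centrality and a Path Test

Fix a small $\eta>0$, a finite $r'\le r$, and $0<D'<D_{r'}$. Set
$$\theta=\sqrt{\kappa/L},\qquad n=\Big\lfloor\frac{1-\eta}{\theta}\Big\rfloor,\qquad t_2=L+\frac{2\kappa+\eta}{\theta},\qquad t_1=t_2-nD'.$$
The candidate sets are
$$\mathcal C(t)=\{v:\ |v|\le L,\ w(v)\ge e^{-t}\}.$$
On $A$ they are closed under taking ancestors. For finite $N$, the algorithms use $x^N$ and $w_N$ in place of $x$ and $w$.

Call $v$ *heavy* if $x_v>\varepsilon:=L^{-4}$, and *light* otherwise. The *rank* of a light node is the number of its light strict ancestors. A *witness* is a light node of $\mathcal C(t_2)$ with rank less than $n$. A node of rank at least $n$ *passes* if
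$$\prod_z\lambda_z\ge e^{-nD'},$$
where $z$ runs over the nodes of ranks $1,\dots,n$ on its path from $o$. These ratios are computed from the first $r'$ answers of witnesses.

**Algorithm 1.** Stop at the first "yes", or when the budget is exhausted.

1. Put the identity question to all nodes of $\mathcal C(t_1)$, all heavy nodes of $\mathcal C(t_2)$, and all witnesses. Put $r'$ direction questions to each witness.
2. Put the identity question to every remaining node of $\mathcal C(t_2)$ that passes.

If $D_r=0$, take $t_1=t_2$ and question only $\mathcal C(t_1)$, without witnesses.

***Rationale.*** The least likely candidates worth questioning lie at depth about $1/\theta$. The answers along the path to such a candidate can lower the chance of missing her by a factor of about $e^{-D_r/\theta}$. Lengthening the candidate list by a factor $e^{y}$ lowers that chance by about $e^{-y/\theta}$. The testimony is thus worth a factor $e^{D_r}$ in list length.

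### B. Detection Performance

All our lower bounds follow from one inequality. It counts only distinct queriees, so it remains true if direction questions are free.

**Proposition 1.** *Let $Z_t=\#\{v:w(v)\Lambda(v)>e^{-t}\}$. For every $r$, $\delta$ and $t$,*
$$K_r(\delta)+1\ \ge\ E_Q[Z_t\mid A]-\frac{\delta e^t}{Q(A)}.$$

**Theorem 1.** *Fix a symmetric testimony law and $r\in\{0,1,\dots,\infty\}$. Then, with $e^{-\infty}=0$,*
$$\lim_{\delta\to0}\frac{K_r(\delta)}{K_0(\delta)}=e^{-D_r}.$$
*More precisely,*
$$\lim_{\delta\to0}K_r(\delta)\,e^{-2\sqrt{\kappa\log(1/\delta)}}=\frac{e^{2\kappa-D_r}}{\sqrt{2\kappa(d-2)}}.$$

For consistent answers, $D_\infty=D_1$, which gives the ratio $(\bar q/q)^{q-\bar q}$. For example, take $d=3$ and $q=0.6$. The limiting ratio is $3^{-0.4}\approx0.64$, so direction questions save about 36% of the budget. For independent answers and fixed $r$, the ratio is $e^{-rD_1}$. No bounded amount of repetition changes the order of the budget.

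## IV. Detection with a Growing Repetition Count

### A. Algorithm based on a Truncated Likelihood

We now allow $r$ and the testimony law to depend on $\delta$. Give each node the score
$$\sigma(v)=w(v)\prod_{o\prec z\preceq v}\min\{\lambda_z,1\}.$$
On $A$, the score is at most one and does not increase along paths away from $o$. Let $t=L+C_0\sqrt L$, where $C_0$ is a large constant depending only on $d$.

**Algorithm 2.** Explore breadth-first from $o$. Put the identity question and $r$ direction questions to each visited node. Visit each of its children $z$ with $|z|\le L$ and $\sigma(z)\ge e^{-t}$. Stop at the first "yes", or when the budget is exhausted.

### B. Detection Performance

Define
$$\Phi_r(L)=\inf_{0<\theta\le1/2}\Big\{\theta L+\frac{J(\psi_r(\theta))}{\theta}\Big\}.$$

**Theorem 2.** *There are constants $C$ and $\delta_0>0$, depending only on $d$, such that for every symmetric testimony law, every finite $r\ge0$ and every $\delta\le\delta_0$,*
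$$L^{-C}e^{\Phi_r(L)}\ \le\ K_r(\delta)\ \le\ C(r+1)L^3e^{\Phi_r(L)}.$$

The first consequence concerns the model of [1] itself.

**Corollary 1.** *Consider independent answers with fixed $q\in(1/d,1)$, and let $r=r(\delta)\ge1$. Then $\Phi_r(L)=\Theta(\min\{\sqrt L,L/r\})$. In particular,*
$$K_r(\delta)=L^{O(1)}\quad\Longleftrightarrow\quad r=\Omega(L/\log L).$$
*If $r/\sqrt L\to\infty$ and $r=o(L/\log L)$, then*
$$\log K_r(\delta)\sim\frac{L\log(d-1)}{rD_1}.$$

The repetition count chosen in [1] is of order $\log\log K$. Corollary 1 shows that such a count can support a budget polynomial in $L$ only if the algorithm may return to the same node many times.

**Corollary 2.** *Consider a mixed population with fixed $q\in(1/d,1)$ and $\rho\in[0,1]$, and allow unlimited repetition. If $\rho\le1/(d-1)$, then $K_\infty(\delta)=L^{O(1)}$. If $\rho>1/(d-1)$, then*
$$\log K_\infty(\delta)=2\sqrt{\frac{(d-1)\rho-1-\log((d-1)\rho)}{d-2}\,L}+O(\log L).$$

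The threshold is the site percolation threshold of the tree, and it does not depend on $q$. Informally, a node that answers independently eventually reveals its informant, so the source can hide only behind a path of consistent nodes.

## V. Proofs of Results

### A. Common Estimates

Let $\zeta_1,\zeta_2,\dots$ be independent exponential variables of mean $\gamma$, and put $S_k=\sum_{j=1}^kj\zeta_j$. Suppose that $v$ lies $k$ generations below $u\ne o$. Under $Q$, given $x_u$,
$$\prod_{u\prec z\preceq v}x_z\ \overset{d}{=}\ x_u^k\,e^{-S_k}.\tag{3}$$
For $\theta>0$, put
$$\Pi_k(\theta)=b^k\,Ee^{-\theta S_k}=\prod_{j=1}^km(j\theta).$$
Since $\log m$ decreases, comparison of the sum with an integral gives
$$\Pi_k(\theta)\,e^{-ks}\le e^{J(s)/\theta}\qquad\text{for all }k\text{ and }s.\tag{4}$$
On $A$ we have $x_z/(1-x_z)\le2x_z\le1$ for $z\neq o$. Hence
$$E_Q\Big[\mathbf 1_A\sum_{|v|=k+1}w(v)^\theta\Big]\le d\,2^{\theta k}\,\Pi_k(\theta).\tag{5}$$
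For $\theta=1$, the right side is at most $d\,4^k/k!$. By (2),
$$\mathbb P[|v_1|>L]=o(\delta).\tag{6}$$

The *mark* of a node consists of its split and its testimony. The density in (2) involves only splits on the path from $o$ to $v$. This gives the following property.

**(P)** *Given $v_1=v$ and the marks on the path from $o$ to $v$, all other marks are independent and have their $Q$-laws.*

Put $F_k(\ell,t)=b^kP[S_k+k\ell\le t]$ and $F=\sum_{k\ge0}F_k$. By (3), $F(\ell,t)$ is the expected number of nodes $v\succeq u$ with $\prod_{u\prec z\preceq v}x_z\ge e^{-t}$, when $x_u=e^{-\ell}$. It is nonincreasing in $\ell$.

**Lemma 2.** *Let $\theta=\sqrt{\kappa/L}$ and $M=(2\kappa\gamma)^{-1/2}e^{2\kappa/\theta}$. As $L\to\infty$, uniformly for bounded $y$ and $0\le\ell\le\log^2L$,*
$$F(\ell,L+y/\theta)=(1+o(1))\,e^{y-\ell}M.$$
*For fixed $\eta>0$ and all $\ell\geq 0$, the terms with $|k\theta-1|\ge\eta$ contribute at most $e^{-c/\theta}M$ for large $L$, where $c=c(\eta)>0$.*

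**Lemma 3.** *Consider a finite forest of height at most $L$, where $L\geq1$, with at most $d$ children per node and independent marks. Let each node have a nonnegative cost determined by the marks of its strict ancestors. Suppose that, given those marks, the expected total cost of its subtree is always at most $B$. Then the total cost $Z$ satisfies, for $0<\eta\le1$ and $a>0$,*
$$P[Z\ge(1+\eta)EZ+a]\le\exp\Big(-\frac{\eta a}{4dBL}\Big).$$

### B. Proof of Proposition 1

Take an algorithm with budget $K$ and fix its internal randomness. Run it with every identity answer replaced by "no". Let $S$ be the set of nodes that it questions or outputs in this run, so $|S|\le K+1$. If $v_1\notin S$, the real run coincides with this one and fails.

Given $v_1=v$, the law of the first $r$ answers of all nodes dominates the measure $\Lambda(v)\,Q$. Let $Z_t^N$ be $Z_t$ with $w_N$ in place of $w$. By (1), the error probability is at least
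$$E_Q\Big[\mathbf 1_{A_N}\sum_{v\notin S}w_N(v)\Lambda(v)\Big]\ \ge\ e^{-t}E_Q\big[\mathbf 1_{A_N}(Z_t^N-K-1)\big].$$
Average over the internal randomness and let $N\to\infty$. Fatou's lemma gives
$$\delta\ge e^{-t}Q(A)\big(E_Q[Z_t\mid A]-K-1\big).\qquad∎$$

### C. Proof of Theorem 1

Take $\theta$ and $M$ as in Lemma 2, so that $\theta L=\kappa/\theta=\sqrt{\kappa L}$. We must show that $K_r/M\to e^{2\kappa-D_r}$. In this proof, constants may depend on the testimony law and on $\eta,r',D'$.

***Lower bound.*** We may assume $D:=D_r<\infty$. Then every $\lambda_z$ is positive $Q$-almost surely. For $|z|\ge2$, the variable $\log\lambda_z$ is integrable with mean $-D$. Fix $\eta>0$ and put
$$t=L+\frac{2\kappa-\eta}{\theta},\qquad y=2\kappa-2\eta-(D+\eta)(1+\eta).$$

Condition on the mark of $o$, and let $u$ be a child of $o$. Consider a node $v$ lying $k$ generations below $u$, where $|k\theta-1|<\eta$. By the law of large numbers,
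$$\Lambda(v)>e^{-(D+\eta)(1+\eta)/\theta}$$
with probability $1-o(1)$, uniformly in $k$ and independently of the masses.

Also $w(v)\ge x_u\prod_{u\prec z\preceq v}x_z$, and $x_u\ge e^{-\eta/\theta}$ for large $L$. So $v$ is counted by $Z_t$ whenever the displayed event holds and $\prod_{u\prec z\preceq v}x_z\ge e^{-L-y/\theta}$. By Lemma 2, the subtree of $u$ contributes at least $(1-o(1))x_ue^yM$ to the conditional mean of $Z_t$.

The masses of the children of $o$ sum to one. Fatou's lemma therefore gives
$$\liminf E_Q[Z_t\mid A]/M\ge e^y.$$
Since $\delta e^t=e^{(2\kappa-\eta)/\theta}=o(M)$, Proposition 1 yields $\liminf K_r/M\ge e^y$. Now let $\eta\to0$.

***Upper bound: missing the source.*** Consider Algorithm 1 without a budget limit. For $t>0$, (2), (5) and (4) give
$$\mathbb P[|v_1|\le L,\ w(v_1)<e^{-t}]\le e^{-(1-\theta)t}\,dL\,e^{J(-\theta\log2)/\theta}.$$
For $t\in\{t_1,t_2\}$ we have $\theta t=\kappa/\theta+O(1)$, so this is at most $CLe^{-t+2\kappa/\theta}$.

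Suppose that the source has rank at least $n$. Given its location and all masses, it fails the test with probability at most $e^{-nD'}$, by Markov's inequality applied to $\prod_z1/\lambda_z$.

A source of depth at most $L$ is missed only if it lies outside $\mathcal C(t_2)$, or lies outside $\mathcal C(t_1)$ and fails the test. Together with (6), the probability of missing it is at most
$$o(\delta)+CLe^{2\kappa/\theta}\big(e^{-t_2}+e^{-t_1-nD'}\big)=o(\delta)+2CL\,\delta\,e^{-\eta/\theta}=o(\delta).$$

***Upper bound: cost.*** Let the cost of a node be the number of questions it would receive if the algorithm never stopped. Condition on $v_1=v$ with $|v|\le L$. Reveal the marks on the path from $o$ to $v$, and then the marks of all heavy nodes of depth at most $L$, working downwards from $o$. Each depth contains at most $1/\varepsilon$ heavy nodes. So $O(L^5)$ nodes are revealed, and their cost is $o(M)$.

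The other nodes of depth at most $L$ form a forest of light nodes with $O(L^5)$ roots. The masses of these roots are known and sum to at most one. By (P), the marks in the forest are independent with their $Q$-laws. The cost of each node is determined by the marks of its strict ancestors.

If $u$ is light, $u\preceq v'$ and $|v'|\le L$, then
$$w(v')\le(1-\varepsilon)^{-L}\prod_{u\prec z\preceq v'}x_z\le e\prod_{u\prec z\preceq v'}x_z.$$
Thus the expected number of nodes of $\mathcal C(t)$ in the subtree of $u$ is at most $F(-\log x_u,t+1)$. By Lemma 2, the hypothesis of Lemma 3 holds with
$$B=(r'+1)\,F(\log(1/\varepsilon),t_2+1)=O(\varepsilon M).$$

Put $y_1=\theta(t_1-L)$, which converges to $2\kappa+\eta-(1-\eta)D'$. We bound the expected cost of the forest in three parts.

1. By Lemma 2, the expected number of nodes of $\mathcal C(t_1)$ in the forest is at most
$$(1+o(1))\,e^{y_1}M\sum_{u\text{ root}}\max\{x_u,e^{-\log^2L}\}\le(1+o(1))\,e^{y_1}M.$$

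2. If a root has a light parent, that parent lies on the path to $v$. There are at most $d(L+1)$ such roots. Their subtrees have expected total cost $O(LB)=o(M)$.

3. Every other root has rank zero. Its subtree contains at most $e^{-c/\theta}M$ witnesses in expectation, by the second part of Lemma 2. Since $\psi_{r'}(s)/s\to D_{r'}>D'$ as $s\downarrow0$, we can fix $s>0$ with $\psi_{r'}(s)>sD'$. A node of rank at least $n$ in this subtree passes with probability at most $e^{-n(\psi_{r'}(s)-sD')}$, independently of the masses. Summing over the $O(L^5)$ roots, witnesses and passing nodes have expected cost $o(M)$.

Apply Lemma 3 with $a=\eta M$. For large $L$, the total cost exceeds
$$K=\big\lceil\big((1+\eta)e^{y_1}+2\eta\big)M\big\rceil$$
with conditional probability at most $\exp(-\Omega(L^3))=o(\delta)$. Algorithm 1 with budget $K$ therefore has error probability $o(\delta)$ under (2).

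By Lemma 1, $K_r(\delta)\le K$ for small $\delta$. Let $\eta\to0$, and let $D'\uparrow D_r$, choosing a finite $r'\le r$ with $D_{r'}>D'$. If $D_r=0$, the same proof applies with $y_1=2\kappa+\eta$, and parts 2 and 3 are not needed. ∎

### D. Proof of Theorem 2

Write $\psi=\psi_r$ and $\Phi=\Phi_r(L)$. Constants now depend only on $d$.

***Upper bound: missing the source.*** Put $\vartheta=L^{-1/2}$. Along the true path, the ratios $\lambda_z$ are independent, and $\mathbb E\max\{1/\lambda_z,1\}\le2$. Markov's inequality for $\sigma(v_1)^{-(1-\vartheta)}$, followed by (5) and (4), gives
$$\begin{aligned}\mathbb P[|v_1|\le L,\ \sigma(v_1)<e^{-t}]&\le e^{-(1-\vartheta)t}\sum_{1\le|v|\le L}2^{|v|}E_Q[\mathbf 1_Aw(v)^\vartheta]\\&\le2dL\,e^{-(1-\vartheta)t+J(-\log4)/\vartheta}.\end{aligned}$$
With $C_0=J(-\log4)+2$, this is $o(\delta)$. By (6), Algorithm 2 without a budget limit reaches the source with probability $1-o(\delta)$.

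***Upper bound: cost.*** Choose $\theta\in(0,1/2]$ with $\theta L+J(\psi(\theta))/\theta\le\Phi+1$. Since $\Phi\le2\sqrt{\kappa L}$, we have $\theta\le3/\sqrt L$. Hence $\theta t\le\theta L+O(1)$.

Condition on $v_1=v$, where $|v|\le L$, and on the marks along its path. The other nodes of depth at most $L$ form a forest with at most $d(L+1)$ roots. Give cost one to each node of score at least $e^{-t}$, and cost zero to the rest.

For $u\preceq v'$ in the forest, $\sigma(v')\le\prod_{u\prec z\preceq v'}2x_z\lambda_z$. By (P), Markov's inequality and (4), the conditional expected cost of any subtree is at most
$$e^{\theta t}\sum_{k\le L}2^{\theta k}\,\Pi_k(\theta)\,e^{-k\psi(\theta)}\le(L+1)\,e^{\theta t+J(\psi(\theta)-\theta\log2)/\theta}\le CLe^\Phi=:B.$$
Apply Lemma 3 with $\eta=1$ and $a=8dBL^2$. Except with probability $e^{-2L}$, the algorithm visits $O(L^3e^\Phi)$ nodes. Each receives $r+1$ questions, and Lemma 1 completes the upper bound.

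***Lower bound: choice of a tilt.*** For $\delta<1/2$ we have $K_r\ge1$ by [2]. So there is nothing to prove when $\Phi=O(\log L)$. This covers the case in which $P_1^r$ and $P_2^r$ are mutually singular, since then $\Phi=0$.

Otherwise $\psi$ is smooth, nonnegative and concave on $(0,1)$. Symmetry gives $\psi(\theta)=\psi(1-\theta)$. It follows that
$$0\le\theta\psi'(\theta)\le\psi(\theta)\qquad(0<\theta\le1/2).$$
Define
$$y(\theta)=\frac{(be^{-\psi(\theta)}-1)_+}{\gamma}\in[0,1],\qquad\mu(\theta)=\frac{J(\psi(\theta))}{\theta}+y(\theta)\psi'(\theta).$$
The function $\mu$ is continuous, and $0\le\mu(\theta)\le(\kappa+\log b)/\theta$. Put $a=100\log L$. The intermediate value theorem gives a $\theta\in[a/L,\,C/\sqrt L]$ such that
$$\theta L=\mu(\theta)+2a.\tag{7}$$
If $y(\theta)=0$, then $\Phi\le\theta L=2a$, and we are done. So assume $y=y(\theta)>0$, which means $\psi(\theta)<\log b$. Put $k=\lfloor y/\theta\rfloor\le L$.

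Let $T=S_k+\xi_1+\dots+\xi_k$. Here the $\xi_i$ are independent of each other and of $S_k$, and have the $Q$-law of $-\log\lambda_z$ for $|z|\ge2$. The function $\log m-\psi(\theta)$ decreases and vanishes at $y$. Comparison with its integral gives
$$b^kEe^{-\theta T}=\Pi_k(\theta)\,e^{-k\psi(\theta)}\ge b^{-1}e^{J(\psi(\theta))/\theta}.\tag{8}$$
Let $\tilde P$ be the law obtained by tilting with $e^{-\theta T}$. The summands of $T$ remain independent under $\tilde P$.

Under $\tilde P$, the variable $\theta j\zeta_j$ is exponential with mean $g(j\theta)\le1$, where $g(s)=\gamma s/(1+\gamma s)$. The variable $\theta\xi_i$ has mean $\theta\psi'(\theta)\le\log b$. Direct integration gives $\int_0^yg=J(\psi(\theta))$. Therefore
$$\tilde E[\theta T]=\mu(\theta)+O(1).\tag{9}$$

***Lower bound: a local estimate.*** For $s>0$,
$$\tilde P[\theta\xi_i>s]\le be^{-s},\qquad\tilde P[\theta\xi_i<-s]\le be^{-s}E_Q\lambda_z^{2\theta}\le be^{-s}.$$
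So all $2k$ summands of $\theta T$ have uniformly exponential tails. Let $V=O(L)$ be the variance of $\theta T$ under $\tilde P$. Splitting each centered summand at absolute value $3\log L$ shows that their third absolute moments sum to at most $3V\log L+1$.

We claim that
$$\tilde P\big[\,|\theta T-\tilde E[\theta T]|\le a\,\big]\ge c/\sqrt L.\tag{10}$$
If $\sqrt V\le a/2$, this follows from Chebyshev's inequality. Otherwise, a centered normal variable of variance $V$ lies in $[-a,a]$ with probability at least $a/(10\sqrt V)$. The Berry–Esseen error at each endpoint is at most $4\log L/\sqrt V$. Since $a=100\log L$, (10) follows.

By (7) and (9), on the event in (10) we have
$$\theta L-3a-O(1)\le\theta T\le\theta L-3.$$
Undoing the tilt and using (8),
$$b^kP[\theta T\le\theta L-3]\ge L^{-C}e^{\theta L+J(\psi(\theta))/\theta}\ge L^{-C}e^{\Phi}.\tag{11}$$

***Lower bound: conclusion.*** Let $u$ be the first child of $o$, so that $\lambda_u=1$. The event $A\cap\{x_u>1/4\}$ has a positive probability that depends only on $d$. On this event, (3) shows that each node $v$ lying $k$ generations below $u$ satisfies
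$$w(v)\Lambda(v)\ge4^{-(k+1)}e^{-T_v},$$
where $T_v$ is distributed as $T$ and is independent of the mark of $o$.

Since $\theta(k+1)\log4<3$, the inequality $\theta T_v\le\theta L-3$ implies $w(v)\Lambda(v)>e^{-L}$. By (11), $E_Q[Z_L\mid A]\ge cL^{-C}e^\Phi$. Proposition 1 with $t=L$, together with $K_r\ge1$, gives the lower bound after enlarging $C$. ∎

### E. Proof of Corollary 1

Here $\psi_r=r\psi_1$. The function $\psi_1$ is concave, with $\psi_1(0)=0$ and $\psi_1'(0)=D_1$. Hence
$$c\theta\le\psi_1(\theta)\le D_1\theta\qquad(0<\theta\le1/2).\tag{12}$$
Fix $\eta\in(0,1)$ and put $\theta_0=(1-\eta)\log b/(rD_1)$. If $\theta\ge\theta_0$, the expression minimized in $\Phi_r$ is at least $\theta_0L$. If $\theta<\theta_0$, then $J(\psi_r(\theta))\ge c_\eta:=J((1-\eta)\log b)>0$. The expression is then at least $\max\{2\sqrt{c_\eta L},\,c_\eta/\theta_0\}$.

In the other direction, $\Phi_r\le2\sqrt{\kappa L}$. For large $r$, the equation $r\psi_1(\theta)=\log b$ has a solution $\theta\sim\log b/(rD_1)$, at which the expression equals $\theta L$.

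These bounds give $\Phi_r=\Theta(\min\{\sqrt L,L/r\})$. They also give $\Phi_r\sim L\log b/(rD_1)$ when $r/\sqrt L\to\infty$. Now apply Theorem 2, using $K_r\le K_{\lceil L\rceil}$ when $r>L$. ∎

### F. Proof of Corollary 2

Put $J_\rho=J(\log(1/\rho))$, with $J_0=0$. We show that $\log K_\infty=2\sqrt{J_\rho L}+O(\log L)$. A single answer has the same law as in Corollary 1, so (12) still holds.

For the lower bound, assume $\rho>0$. Keeping only the consistent component of each law gives
$$e^{-\psi_r(\theta)}\ge\rho\,e^{-\psi_1(\theta)}\ge\rho\,e^{-D_1\theta}\qquad(r\ge1).$$
Thus $J(\psi_r(\theta))\ge J_\rho-D_1\theta$, and $\Phi_r\ge2\sqrt{J_\rho L}-D_1$. We have $K_\infty=K_r$ for every $r\ge K_\infty$. Since Theorem 2 is uniform in $r$, the lower bound follows.

For the upper bound, take $r=\lceil L^2\rceil$ and $\theta=\max\{1/L,\sqrt{J_\rho/L}\}$. In the sum defining $e^{-\psi_r(\theta)}$, the nonconstant sequences contribute at most $e^{-r\psi_1(\theta)}\le e^{-cL}$. By Hölder's inequality, the constant sequences contribute at most their total probability, which is at most $\rho+q^{r-1}$.

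Hence $J(\psi_r(\theta))\le J_\rho+O(e^{-cL})$, and $\Phi_r\le2\sqrt{J_\rho L}+O(1)$. Theorem 2 and $K_\infty\le K_r$ finish the proof. ∎

## VI. Conclusion

The large advantage of interactive querying on regular trees depends on liars changing their answers. If all that a person can say has finite divergence $D$, direction questions save exactly the factor $e^{-D}$ in the limit. Theorem 2 describes the passage from this regime to polylogarithmic budgets, and locates it both in the repetition count and in the fraction of consistent nodes.

These results are asymptotic in $\delta$, and we have not tested how quickly the limits are approached. Two problems remain open: the exact power of $L$ at the critical fraction $\rho=1/(d-1)$, and the constant that replaces $e^{-D}$ when liars see the snapshot and coordinate their stories.

## Appendix

### A. Proof of Lemma 1

Fix the true source $s$. Let $|v|=k$, and let $n_k$ be the number of nodes at distance $k$ from a given node. For each node $c$ at distance $k$ from $s$, take a uniformly random isomorphism $\phi$ onto the rooted tree with $\phi(c)=o$. With probability $1/n_k$ we have $\phi(s)=v$, and in that case $\phi(G_N)$ is a diffusion started at $v$.

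The event $\phi(G_N)=g$ forces $c$ to be the rumor center. Summing over the $n_k$ choices of $c$ shows that the left side of (1) is the probability that a diffusion from $v$ produces $g$. This equals $w_N(v)Q[G_N=g]$ by [2].

Next consider a diffusion from $o$. Almost surely no mass equals $1/2$. Moreover, $E_Q\sum_{|u|=k}x_u^2\to0$, because $m(2)<1$. So the nodes of mass greater than $1/2$ form a finite path, and its last node is the unique rumor center for all large $N$. In particular, the distance from the source to the center converges to a finite random variable.

By (1) and bounded convergence, this variable equals $k$ with probability $E_Q[\mathbf 1_A\sum_{|v|=k}w(v)]$. Hence (2) has total mass one, and the probability that the center is not unique or that $|v_1|>L$ converges to its value under (2).

Finally, each algorithm makes finitely many comparisons of masses, weights and scores with fixed positive thresholds. For $v\ne o$, the mass $x_v$ has a continuous law given the masses of its strict ancestors, so ties have probability zero. Thus, almost surely, the decisions based on $x^N$ eventually agree with those based on $x$. Apply bounded convergence in (1) to the finitely many $v$ with $|v|\le L$. ∎

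### B. Proof of Lemma 2

Write $k\theta=1+z\sqrt\theta$ and
$$\tau=\theta(L+y/\theta-k\ell)=\kappa/\theta+y-\ell-z\sqrt\theta\,\ell.$$
Tilt the law of $S_k$ by $e^{-\theta S_k}$. Then $\theta S_k$ is a sum of independent exponential variables with means $g(j\theta)$, where $g(s)=\gamma s/(1+\gamma s)$. For $k\ge1$, let $p_k$ be its density. Undoing the tilt gives
$$F_k=\Pi_k(\theta)\,e^{\tau}\int_0^\infty e^{-s}p_k(\tau-s)\,ds.\tag{13}$$
Also, $F_k\le\Pi_k(\theta)e^\tau$ for all $k\ge0$.

The function $s\mapsto\int_0^s\log m$ is strictly concave, with maximum $\kappa$ at $s=1$. Hence
$$\log\Pi_k(\theta)\le\frac1\theta\int_0^{k\theta}\log m\le\frac\kappa\theta-c\min\Big\{z^2,\frac{|z|}{\sqrt\theta}\Big\}.\tag{14}$$
Since $\tau\le\kappa/\theta+y$, summing (14) over $|k\theta-1|\ge\eta$ proves the second assertion. For $\ell\le\log^2L$, these terms are $o(e^{-\ell}M)$.

It remains to consider $|k\theta-1|<1/2$. Under the tilt, the characteristic function of $\theta^{3/2}S_k$ at $\omega$ has modulus
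$$\prod_{j\le k}\big(1+\theta g(j\theta)^2\omega^2\big)^{-1/2}\le(1+c\theta\omega^2)^{-c/\theta}\le\frac{C}{1+\omega^2}.\tag{15}$$
Fourier inversion gives $\sup p_k\le C\sqrt\theta$. Since $\sqrt\theta\,\ell\to0$, (13) and (14) yield
$$F_k\le Ce^{2\kappa/\theta+y-\ell}\sqrt\theta\,e^{-c|z|}.\tag{16}$$

Put
$$\beta=g(1)=-(\log m)'(1)=\frac\gamma b,\qquad\nu=\int_0^1g^2=2\kappa-\beta,$$
and note that $\int_0^1g=\kappa$. Uniformly for bounded $z$, the trapezoidal rule gives
$$\log\Pi_k(\theta)=\frac\kappa\theta-\frac{\beta z^2}{2}-\frac12\log b+o(1).$$
The tilted mean and variance of $\theta S_k$ are
$$\frac\kappa\theta+\frac{\beta z}{\sqrt\theta}+O(1)\qquad\text{and}\qquad\frac{\nu+o(1)}{\theta}.$$
Lyapunov's central limit theorem applies. By (15) and Fourier inversion, the densities converge uniformly after centering and scaling. Thus, for fixed $s$,
$$p_k(\tau-s)=\sqrt\theta\,\Big(\frac{e^{-\beta^2z^2/(2\nu)}}{\sqrt{2\pi\nu}}+o(1)\Big).$$

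Substitute these estimates in (13). Consecutive values of $z$ differ by $\sqrt\theta$, and (16) justifies passing from the sum to an integral. We obtain
$$\frac{F}{e^{2\kappa/\theta+y-\ell}}\longrightarrow\frac1{\sqrt{2\pi\nu b}}\int_{\mathbb R}e^{-(\beta+\beta^2/\nu)z^2/2}\,dz=\frac1{\sqrt{b\beta(\nu+\beta)}}=\frac1{\sqrt{2\kappa\gamma}}.\qquad∎$$

### C. Proof of Lemma 3

Let $H_i$ be the conditional expectation of $Z$ given the marks of generations less than $i$. Then $H_0=EZ$, and $H_h=Z$, where $h\le L$ is the height.

Given those marks, $H_{i+1}$ is a known nonnegative quantity plus one term for each node of generation $i$. That term is the conditional expected cost of the subtrees of the node's children. These terms are independent and lie in $[0,dB]$.

Use $e^x\le1+x+x^2$ for $0\le x\le1$. For $0\le s\le1/(dB)$ we obtain
$$E\big[e^{sH_{i+1}}\mid\text{marks of generations}<i\big]\le e^{(s+dBs^2)H_i}.$$
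Put $s_0=\eta/(4dBL)$ and $s_{j+1}=s_j+dBs_j^2$. By induction, for $j\le L$,
$$s_j\le s_0+4jdBs_0^2\le(1+\eta)s_0\le\frac1{2dB}.$$
Iterating from the last generation to the first gives $Ee^{s_0Z}\le e^{(1+\eta)s_0EZ}$. Markov's inequality completes the proof. ∎
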